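# Multi-Point Bandit Optimization with Globally Bounded Perturbations: What Extra Queries Buy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bandit optimization on a $d$-dimensional ball when convex Lipschitz losses are perturbed after the player has acted. Each round's perturbation is charged in supremum norm against a total budget $C$. We ask what the player gains from $k\ge2$ queries per round, given that one charge lets the adversary corrupt all of them.

We determine the minimax regret up to logarithmic factors for all $d,k,T$ and $C\le T$. For long horizons it is $\sqrt{(1+d/k)T}+dC$ for convex losses, and $(1+d/k)/\alpha+dC$ for $\alpha$-strongly convex losses. Thus the fast rates of multi-point feedback survive perturbations, while polynomially many queries cannot lower the coefficient of $C$ by more than logarithmic factors. Extra queries do make it cheaper not to know the budget. If only an upper bound $\bar C$ is available, an additional regret of order $d\bar C/k$ is sufficient up to logarithmic factors, and is necessary for long horizons.

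**Keywords:** Bandit optimization, multi-point feedback, globally bounded perturbations, minimax regret

## 1 Introduction

In bandit convex optimization, a player competes with the best fixed action while seeing only values of the losses. A second value per round changes the problem considerably. It permits regret $O(\sqrt{dT})$ for Lipschitz losses, and regret logarithmic in $T$ for strongly convex losses [1, 10, 19]. These rates come from comparing the loss at two very close points, so they are sensitive to errors in the values.

Cheng, Hatano and Takimoto [6, 7] model such errors by writing
$$f_t=h_t+\sigma_t,\qquad \sum_{t=1}^T\sup_x|\sigma_t(x)|\le C,$$
where $h_t$ is convex and $\sigma_t$ is chosen after the action. They study one-point feedback.

Their budget has a feature that becomes visible with several queries: the adversary pays once for the whole function $\sigma_t$. Repeating a query within a round therefore gives no protection. On the other hand, a single exploratory point accounts for only a $1/k$ fraction of the player's loss, yet the adversary pays in full to falsify it. This raises the question studied here: *what do additional queries buy against globally bounded perturbations?*

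The usual defense against errors is to move the two query points apart. For strongly convex losses, this leads to a bound of order $C^{2/3}T^{1/3}$, so even a constant budget destroys the logarithmic guarantee. We show that this loss is avoidable if the query distribution adapts to the curvature of the losses.

Our contributions are as follows.

- We give a polynomial-time algorithm that attains the unperturbed $k$-point rate plus $dC$, up to logarithmic factors. It needs no smoothness. In particular, a constant budget is compatible with polylogarithmic regret for strongly convex losses.
- The same algorithm does better than $dC$ for large budgets. We prove a lower bound that matches its guarantee, up to logarithmic factors, throughout the parameter range.
- We show that protection against a budget $\bar C$ that the adversary may never spend costs $\widetilde\Theta(d\bar C/k)$. To obtain the additive bound, it suffices to know the budget within a factor $k$.

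## 2 Related Work

**Perturbed bandits.** The model comes from [6] for linear losses and from [7] for smooth convex losses. For linear bandits with corruptions chosen after the action, the term $dC$ appears in the lower bound of Bogunovic et al. [4] and in the upper bounds of [8, 15]. The indistinguishability argument for unknown budgets also appears in [4]. Running learners for geometrically spaced budgets at geometrically decreasing frequencies goes back to Lykouris et al. [16]. All these works use one query per round.

**Multi-point feedback and inexact values.** The unperturbed theory is due to Agarwal et al. [1], Duchi et al. [10] and Shamir [19]. In stochastic optimization to accuracy $\varepsilon$, the query-optimal two-point methods of [9, 14] tolerate errors of order $\varepsilon^2/\sqrt d$, or $\sqrt\alpha\,\varepsilon^{3/2}/\sqrt d$ under strong convexity. Simulated annealing tolerates errors of order $\varepsilon/d$ for a fixed objective, using $\widetilde O(d^{4.5})$ evaluations [3].

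Risteski and Li [18] and Pasechnyuk-Vilensky et al. [17] prove the corresponding offline impossibility results. Our Lemma 6 is a variant of their hard family, and we do not claim its idea as new.

**Second-order bandit algorithms.** Our algorithm builds on Smooth ONS of Bakhtiari et al. [2], which has regret $\widetilde O(d^{3/2}\sqrt T)$ with one-point feedback; see also [11, 13]. From [2] we take the Gaussian quadratic surrogate, the use of half its curvature, and the tangent-plane comparison of Lemma 2. Restarting once the regret is negative appears earlier in [5]. To our knowledge, no earlier result combines the optimal multi-point rates with a perturbation term that is independent of $T$ up to logarithms.

**Table 1.** Regret up to logarithmic factors. The rows from [9, 14] restate offline guarantees at error level $C/T$.

| Loss class | Queries | Regret |
|---|---|---|
| Convex, unperturbed [10, 19] | 2 | $\sqrt{dT}$ |
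| Smooth convex, perturbed [7] | 1 | $dT^{2/3}+\sqrt{dC}\,T^{2/3}$ |
| Convex, inexact values [9] | 2 | $\sqrt{dT}+d^{1/4}\sqrt{CT}$ |
| Strongly convex, inexact values [9, 14] | 2 | $d/\alpha+(dC^2T/\alpha)^{1/3}$ |
| This work: convex, perturbed | $k\ge2$ | $\sqrt{(1+d/k)T}+dC$ |
| This work: strongly convex, perturbed | $k\ge2$ | $(1+d/k)/\alpha+dC$ |
| This work: only $\bar C\ge C$ known | $k\ge2$ | additional $d\bar C/k$ |

## 3 Preliminaries

### 3.1 Notation

Let $\mathcal K$ be the Euclidean unit ball of $\mathbb R^d$, and let $\Pi x=x/\max\{1,\|x\|\}$. For matrices, $\|\cdot\|$ is the operator norm. We write $\|x\|_M^2=x^\top Mx$ for any symmetric $M$. Put
$$N=2dkT,\qquad \ell=c_0\log N,\qquad n=1+d/k,$$
where $c_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of $c_0$. A tilde hides powers of $\log N$.

### 3.2 Concentration Inequalities

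We use the following standard facts; see [20].

- **(G1)** A $\gamma$-Lipschitz function of a standard Gaussian vector is $\gamma$-sub-Gaussian about its mean.
- **(G2)** A standard Gaussian $d\times m$ matrix has norm at most $\sqrt d+\sqrt m+\sqrt\ell$ with probability at least $1-e^{-\ell/2}$.
- **(G3)** Let $Z_j$ be adapted with $|Z_j|\le\kappa_j(1+a_j^2)$. Here $\kappa_j$ is deterministic, and $a_j$ is conditionally a centered Gaussian of variance at most one. With probability at least $1-2e^{-U}$,
$$\Big|\sum_j\big(Z_j-\mathbb E[Z_j\mid\text{past}]\big)\Big|=O\Big(\sqrt{U\textstyle\sum_j\kappa_j^2}+U\max_j\kappa_j\Big).$$
- **(G4)** If $v$ is uniform on the unit sphere, then $\Pr(|v^\top x|>\theta\|x\|)\le2e^{-d\theta^2/2}$.

### 3.3 Problem Setting

Fix $k\ge2$ and a known $\alpha\in[0,1/2]$. Call $h:\mathcal K\to\mathbb R$ *admissible* if it is 1-Lipschitz and $h-\frac\alpha2\|\cdot\|^2$ is convex. Round $t$ proceeds as follows.

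1. The adversary chooses an admissible $h_t$, possibly depending on earlier rounds.
2. The player chooses $y_{t,1},\dots,y_{t,k}\in\mathcal K$.
3. Having seen these points, the adversary chooses $\sigma_t:\mathcal K\to\mathbb R$.
4. The player observes the $k$ values of $f_t=h_t+\sigma_t$ and pays their average.

Write $c_t=\sup_x|\sigma_t(x)|$. The adversary has *budget $C$* if $\sum_tc_t\le C$ on every path. The regret, assumed measurable, is
$$\operatorname{Reg}_T=\sum_{t=1}^T\frac1k\sum_{i=1}^kf_t(y_{t,i})-\inf_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
Let $\operatorname{Reg}^h_T$ be the same quantity for the losses $h_t$. Then
$$|\operatorname{Reg}_T-\operatorname{Reg}^h_T|\le2C.\tag{1}$$
The expectation $\mathbb E_t$ is conditional on the earlier rounds and on $h_t$.

For radius $D$ and Lipschitz constant $G$, replace $C$ by $C/(GD)$ and $\alpha$ by $\alpha D/G$, and multiply the regret by $GD$.

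## 4 Main Results

We first describe the algorithm and then state the guarantees.

### 4.1 Paired Smooth ONS

Smooth ONS [2] samples from a Gaussian and estimates the gradient and Hessian of the smoothed loss. It uses them to move the mean and contract the covariance. Our variant takes a budget $C$ and a target regret $B$, and sets
$$m=\lfloor k/2\rfloor,\quad \tau=\frac{\ell^2C^2}{B},\quad R=20\sqrt{\frac B\tau},\quad \rho=\frac1{R\sqrt\ell},\quad \lambda_t=B+\frac{\alpha(t-1)}2,\quad \gamma_t=12\sqrt{\frac\tau{\lambda_t}}.$$
Let $\psi(r)=0$ for $r\le1$ and $\psi(r)=3r+1/r-4$ for $r\ge1$.

> **Algorithm 1: Paired Smooth ONS (PS-ONS).**
>
> If $B\ge T$, play the origin throughout. Otherwise proceed in epochs. Each epoch starts with $t=1$, $x_1=0$, $A_1=BI$ and $W_1(x)=B\|x\|^2$.
>
> 1. Set $\Sigma_t=\tau A_t^{-1}$. For $i\le k$, draw independent standard Gaussians $\xi_{t,i}$, set $X_{t,i}=x_t+\Sigma_t^{1/2}\xi_{t,i}$, and play $y_{t,i}=\Pi X_{t,i}$.
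> 2. Compute $Y_{t,i}=f_t(y_{t,i})-\frac\alpha2\|y_{t,i}\|^2+2\psi(\|X_{t,i}\|)$.
> 3. For $i\le m$, let $\delta_{t,i}$ be $Y_{t,i}-Y_{t,m+i}$ clipped to $[-\gamma_t\sqrt\ell,\gamma_t\sqrt\ell]$. With $\zeta_{t,i}=\Sigma_t^{-1/2}\xi_{t,i}$, set
> $$g_t=\alpha x_t+\frac1m\sum_{i\le m}\delta_{t,i}\zeta_{t,i},\qquad M_t=\frac\alpha2I+\frac\rho{2m}\sum_{i\le m}\delta_{t,i}\zeta_{t,i}\zeta_{t,i}^\top.$$
> 4. Set $A_{t+1}=A_t+M_t$. If it is not positive definite, start a new epoch.
> 5. Set $x_{t+1}=x_t-A_{t+1}^{-1}g_t$ and $W_{t+1}(x)=W_t(x)+\|x-x_t\|_{M_t}^2$. If $W_{t+1}(x_{t+1})>8B$, start a new epoch. Otherwise continue with $t+1$.

Each round takes $O(d^3+kd^2)$ arithmetic operations.

**Difference from Smooth ONS.** The estimates use clipped differences, whose scale $\gamma_t$ decreases as strong convexity accumulates. The known curvature $\alpha$ is not damped by $\rho$, and the sampling scale $\tau$ is set by the budget. The extension of the loss outside $\mathcal K$ is unaffected by additive constants and does not amplify perturbations. There is no projection onto a focus region, and the restart test evaluates one quadratic.

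### 4.2 Regret Bounds

Omitting the terms that divide by $\alpha$ when $\alpha=0$, define
$$\mathsf S_k=\min\Big\{\sqrt{(1+d/k)T},\ \frac{1+d/k}\alpha\Big\},\qquad \mathsf P(C)=\min\Big\{dC,\ d^{1/4}\sqrt{CT},\ \Big(\frac{dC^2T}\alpha\Big)^{1/3}\Big\}.$$

**Theorem 1.** Run PS-ONS with budget $C'=\max\{C,1/d\}$ and $B=\ell^4(\mathsf S_k+\mathsf P(C'))$. Against every adversary with budget $C$,
$$\mathbb E[\operatorname{Reg}_T]\le O(\ell^4)\min\{T,\ \mathsf S_k+\mathsf P(C)\}+2C.$$

**Theorem 2.** Let $C\le T$. For every player there is an adversary with budget $C$ and obliviously chosen $h_t$ such that
$$\mathbb E[\operatorname{Reg}_T]=\Omega\Big(\frac{\min\{T,\ \mathsf S_k+\mathsf P(C)\}}{\log N}\Big).$$
If $\alpha=0$, $\beta>0$ and $T\ge Cd^{3/2}\max\{1,d/\beta\}$, then regret $\Omega(dC/\log(2dk))$ can be forced with $\beta$-smooth $h_t$.

Since $\mathsf P(C)\ge\min\{C,T\}$, the minimax regret for $C\le T$ is $\widetilde\Theta(\min\{T,\mathsf S_k+\mathsf P(C)\})$. The second part of Theorem 2 shows that the coefficient $d$ is also needed for the smooth class of [7].

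**Theorem 3.** Let $\bar C>0$.

(a) There is a polynomial-time algorithm, given $\bar C$ but not $C$, such that against every adversary with budget $C\le\bar C$,
$$\mathbb E[\operatorname{Reg}_T]=O\Big(\ell^5\Big(\mathsf S_k+dC+\frac{d\bar C}k\Big)\Big).$$

(b) Every player has either expected regret at least $d\bar C/(6k)$ on some unperturbed instance, or expected regret at least $T/(8d)-3\bar C$ on some instance with budget $\bar C$.

**A consequence for stochastic optimization.** Suppose the $h_t$ are i.i.d., and each is evaluated at two points with adversarial errors at most $\nu$. Apply Theorem 1 with $C=\nu T$, then (1) and Jensen's inequality. The average of all played points has expected optimization error
$$\widetilde O\big(\min\{\sqrt{d/T},\ d/(\alpha T)\}+d\nu\big).$$
Up to logarithms, one method thus has both the query complexity of [9, 14] and the error tolerance $\varepsilon/d$ of [3].

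## 5 Technical Lemmas and Proofs of the Main Theorems

The lemmas of this section are proved in Appendix A.

### 5.1 Useful Lemmas

**Lemma 1.** For admissible $h$, the function
$$e(x)=h(\Pi x)-\tfrac\alpha2\|\Pi x\|^2+2\psi(\|x\|)$$
is convex and 8-Lipschitz on $\mathbb R^d$. Moreover, $h(\Pi x)\le e(x)+\frac\alpha2\|x\|^2$, with equality on $\mathcal K$.

**Lemma 2** (cf. [2]). Let $u:\mathbb R^d\to\mathbb R$ be convex and $\gamma$-Lipschitz, and let $\xi$ be standard Gaussian. Put $b=\mathbb E[u(\xi)\xi]$ and $H=\mathbb E[u(\xi)(\xi\xi^\top-I)]$. Then $H=\mathbb E[\nabla u(\xi)\xi^\top]\succeq0$. For all $z$ and all $\|v\|\le\ell^{-1/2}$,
$$u(z)\ge\mathbb Eu(\xi)+b^\top z+v^\top Hz-2\operatorname{tr}H-4\gamma e^{-\ell/4}(\|z\|+\sqrt d).$$

The next two lemmas concern one epoch of PS-ONS, conditionally on the history at its start. Assume that the adversary has budget $C$ and that
$$C\ge1/d,\qquad \ell^4(\mathsf S_k+\mathsf P(C))\le B<T.\tag{2}$$

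Let $e_t$ be the extension of $h_t$ from Lemma 1. Put
$$z_t(x)=\Sigma_t^{-1/2}(x-x_t),\qquad u_t(z)=e_t(x_t+\Sigma_t^{1/2}z),$$
and let $b_t,H_t$ be associated with $u_t$ as in Lemma 2. Without clipping or perturbation, the conditional means of $g_t$ and $M_t$ would be
$$\bar g_t=\alpha x_t+\Sigma_t^{-1/2}b_t,\qquad \bar M_t=\tfrac\alpha2I+\tfrac\rho2\Sigma_t^{-1/2}H_t\Sigma_t^{-1/2}.$$
Define
$$q_t(x)=g_t^\top(x-x_t)+\|x-x_t\|^2_{M_t},\qquad F_t(x)=B\|x\|^2+\sum_{s<t}q_s(x).$$
Define $\bar q_t,\bar F_t,\bar A_t,\bar W_t$ by substituting $\bar g_s,\bar M_s$ for $g_s,M_s$, keeping the actual centers $x_s$. Both $\bar A_t$ and $\bar W_t(x)$ are nondecreasing in $t$, and $\bar A_t\succeq\lambda_tI$.

A round $t$ of the epoch is *regular* if
$$\tfrac12\bar A_s\preceq A_s\preceq2\bar A_s\quad\text{and}\quad\bar W_s(x_s)\le9B\qquad\text{for all }s\le t.\tag{3}$$
This event is determined before round $t$. In a regular round, $\|\Sigma_t\|\le2\tau/\lambda_t$, the function $u_t$ is $\gamma_t$-Lipschitz, and $\|x_t\|\le3$.

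**Lemma 3.** If $t$ is regular, then $\|\Sigma_t^{-1}\|\le8d^2T^3$ and
$$\sum_{s\le t}(\operatorname{tr}H_s+\alpha\operatorname{tr}\Sigma_s)=O(B/\ell).$$

**Lemma 4.** Let $\mathcal X_t=\{x:\|z_s(x)\|\le R\text{ for all }s\le t\}$. With probability at least $1-N^{-3}$, the following hold for every regular $t$.

1. On $\mathcal X_t$, both $|F_{t+1}-\bar F_{t+1}|$ and $|W_{t+1}-\bar W_{t+1}|$ are $O(B/\sqrt\ell)$.
2. $\sum_{s\le t}\|g_s\|^2_{A_s^{-1}}=O(B/\ell)$.
3. $\sum_{s\le t}\big(\frac1k\sum_ih_s(y_{s,i})-\mathbb E_sh_s(y_{s,1})\big)\le O(B/\ell)$.

Part 1 is where the perturbations are controlled. The adversary sees the samples, and the estimate is uniform in $x$. Nevertheless, each unit of budget contributes only $O(R\sqrt\ell)$, rather than the $R\sqrt d$ suggested by Cauchy–Schwarz.

The remaining lemmas are used for the lower bounds. In them, $v$ is uniform on the unit sphere.

**Lemma 5.** Let $h^0\ge0$, and let $(h^v)$ be admissible losses with $\min_{\mathcal K}h^v\le-\Delta$. Suppose that when the player receives feedback $h^0$ in every round, independently of $v$,
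$$\mathbb E\sum_t\max_i|h^v(y_{t,i})-h^0(y_{t,i})|\le C/2.$$
Then, for some $v$, an adversary with $h_t=h^v$ and budget $C$ forces $\mathbb E[\operatorname{Reg}_T]\ge\Delta T/2-3C$.

**Lemma 6** (cf. [17, 18]). Suppose $\theta=2\sqrt{\log(2dk)/d}\le1/2$ and $0<\Delta\le r\le\Delta/\theta$. There are a function $\phi\ge0$ and convex, 1-Lipschitz, $(4\sqrt d/\Delta)$-smooth functions $\phi_v$ with $\phi_v(rv)\le-3\Delta/4$ such that, for all $y_1,\dots,y_k$,
$$\mathbb E_v\max_i|\phi_v(y_i)-\phi(y_i)|\le5\theta\Delta^2/r.$$

**Lemma 7** (cf. [10]). With $C=0$, an oblivious adversary can force expected regret $\Omega(\min\{T,\mathsf S_k\}/\log N)$.

### 5.2 Proof of Theorem 1

We prove a stronger statement, which is also needed for Theorem 3. Its proof, including Lemmas 3 and 4, uses only $N\ge2dkT$.

**Proposition 1.** Let $C\ge1/d$ and $B\ge\ell^4(\mathsf S_k+\mathsf P(C))$. Against any adversary, with probability at least $1-N^{-2}$, PS-ONS satisfies $\operatorname{Reg}^h_t\le2B$ at every time $t\le T$ for which $c_1+\dots+c_t\le C$.

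*Proof.* If $B\ge T$, playing the origin suffices, so assume (2). We may also assume that the adversary has budget $C$. Indeed, deleting all perturbations from the first round that would exceed $C$ does not affect the times in the statement.

There are at most $T$ epochs, so with probability at least $1-N^{-2}$ the event of Lemma 4 holds in all of them. Work on this event and fix an epoch. Let $\epsilon=1/100$. Take $c_0$ so large that the sum in Lemma 3 and the bounds in Lemma 4 are at most $\epsilon B/4$. Round 1 is regular. Let $t$ be any regular round.

**Step 1: an ellipsoid on which all past estimates are valid.** The function $\bar W_s$ is the squared norm of an affine map whose linear part has Gram matrix $\bar A_s$. Hence, for all $x,y$, the numbers
$$\sqrt{\bar W_s(x)},\qquad\sqrt{\bar W_s(y)},\qquad\|x-y\|_{\bar A_s}\tag{4}$$
satisfy the triangle inequalities.

Let $\mathcal E=\{x:\|x-x_t\|_{\bar A_t}\le8\sqrt B\}$. For $x\in\mathcal E$ and $s\le t$, (3) and (4) give
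$$\sqrt{\bar W_s(x)}\le\sqrt{\bar W_t(x)}\le11\sqrt B,$$
and then $\|x-x_s\|_{\bar A_s}\le14\sqrt B$. Thus $\|z_s(x)\|\le14\sqrt{2B/\tau}\le R$, which shows $\mathcal E\subseteq\mathcal X_t$.

**Step 2: regularity persists.** Take $w$ with $\|w\|_{\bar A_t}^2=64B$. The second difference of $W_{t+1}-\bar W_{t+1}$ at $x_t-w,\ x_t,\ x_t+w$ gives
$$|w^\top(A_{t+1}-\bar A_{t+1})w|\le2\epsilon B.$$
Since $\bar A_t\preceq\bar A_{t+1}$, the matrix condition in (3) holds at $t+1$. In particular, line 4 does not restart.

We now have $A_{s+1}\succeq A_s/4$ for all $s\le t$. Lemma 4 therefore gives
$$V_{t+1}:=\sum_{s\le t}\|g_s\|^2_{A_{s+1}^{-1}}\le\epsilon B.\tag{5}$$
Thus $\|x_{t+1}-x_t\|^2_{A_{t+1}}\le\epsilon B$, so $x_{t+1}\in\mathcal E$ and
$$|W_{t+1}(x_{t+1})-\bar W_{t+1}(x_{t+1})|\le\epsilon B.\tag{6}$$
If the epoch continues, (6) shows that round $t+1$ is regular. By induction, every round is regular.

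**Step 3: locating the minimizer of $\bar F_{t+1}$.** Completing the square inductively gives
$$F_{t+1}(x)=\tfrac12W_{t+1}(x)+\tfrac12\|x-x_{t+1}\|^2_{A_{t+1}}-\tfrac12V_{t+1}.\tag{7}$$
By Lemma 4 and (5), every $x\in\mathcal E$ satisfies
$$\bar F_{t+1}(x)\ge\tfrac12\bar W_{t+1}(x)+\tfrac12\|x-x_{t+1}\|^2_{A_{t+1}}-2\epsilon B.\tag{8}$$

On $\partial\mathcal E$ we have $\|x-x_{t+1}\|_{A_{t+1}}\ge8\sqrt{B/2}-\sqrt{\epsilon B}\ge4\sqrt B$. Hence $\bar F_{t+1}\ge(8-2\epsilon)B$ there. At the center, $q_t(x_t)=0$ and (7) at time $t$ give
$$\bar F_{t+1}(x_t)\le F_t(x_t)+\epsilon B\le\tfrac12W_t(x_t)+\epsilon B\le(4+\epsilon)B.$$
The global minimizer $x^\circ$ of the convex quadratic $\bar F_{t+1}$ therefore lies in $\mathcal E$. By (8), $\bar F_{t+1}(x^\circ)\ge-2\epsilon B$.

Suppose a restart occurs after round $t$. Use $A_{t+1}\succeq\bar A_{t+1}/2$, the inequality $a^2/2+b^2/4\ge(a+b)^2/6$, and (4). Together with (6) and (8), they give
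$$\bar F_{t+1}(x^\circ)\ge\tfrac16\bar W_{t+1}(x_{t+1})-2\epsilon B\ge(\tfrac43-3\epsilon)B.\tag{9}$$

**Step 4: returning to the losses.** Fix $x\in\mathcal K$ and $s\le t$. Put $z=z_s(x)$ and $w=z_s(x^\circ)$. We have
$$\bar q_s(x)=b_s^\top z+\tfrac\rho2z^\top H_sz+\tfrac\alpha2(\|x\|^2-\|x_s\|^2).$$
Since $H_s\succeq0$, the tangent plane $p_s$ of $\bar q_s$ at $x^\circ$ satisfies
$$p_s(x)\le b_s^\top z+\rho w^\top H_sz+\tfrac\alpha2(\|x\|^2-\|x_s\|^2).$$
By Step 1, $\|\rho w\|\le\ell^{-1/2}$. Lemma 1, and Lemma 2 with $v=\rho w$, yield
$$\mathbb E_sh_s(y_{s,1})-h_s(x)\le-p_s(x)+2\operatorname{tr}H_s+\tfrac\alpha2\operatorname{tr}\Sigma_s+1/T.$$
The remainder in Lemma 2 is at most $1/T$ because $\gamma_s\le12$ and, by Lemma 3, $\|z\|\le N^{O(1)}$.

The planes $p_1,\dots,p_t$ and the tangent plane of $B\|\cdot\|^2$ at $x^\circ$ sum to the constant $\bar F_{t+1}(x^\circ)$. The last plane is at most $B$ on $\mathcal K$. Summing over $s$ and applying Lemmas 3 and 4, the regret on the losses $h_s$ within the epoch is at most
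$$(1+3\epsilon)B-\bar F_{t+1}(x^\circ).$$
This is always at most $2B$. By (9), it is nonpositive when the epoch ends in a restart. Regret is subadditive over epochs, which proves the proposition. ∎

Apply Proposition 1 with $C'$, noting that $\mathsf P(C')\le\mathsf P(C)+1$ and $\mathsf S_k\ge1$. On every path $\operatorname{Reg}_T^h\le2T$, so the failure event contributes at most one to the expectation. Theorem 1 follows from (1). ∎

### 5.3 Proof of Theorem 2

Lemma 7 supplies the term $\mathsf S_k$. It remains to treat $\mathsf P(C)$ for $C>0$.

First take $h_t=\frac\alpha2\|\cdot\|^2$. Let $\sigma_t$ equal $C/T$ at the points played in round $t$ and zero elsewhere. Unplayed points come arbitrarily close to the origin, so this forces regret at least $C$. If $\theta=2\sqrt{\log(2dk)/d}>1/2$, then $d<16\log(2dk)$ and both claims follow.

Assume $\theta\le1/2$. Set $\varepsilon=C/(5T)$ and
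$$\Delta=\min\Big\{1,\ \frac\varepsilon{\theta^2},\ \sqrt{\frac\varepsilon\theta},\ \Big(\frac{\varepsilon^2}{2\alpha\theta^2}\Big)^{1/3}\Big\},\qquad r=\min\Big\{1,\ \frac\Delta\theta,\ \sqrt{\frac\Delta{2\alpha}}\Big\}.$$
Then $\Delta\le r\le\Delta/\theta$ and $\theta\Delta^2/r\le\varepsilon$. With the functions of Lemma 6, put
$$h^v=\tfrac12\phi_v+\tfrac\alpha2\|\cdot\|^2,\qquad h^0=\tfrac12\phi+\tfrac\alpha2\|\cdot\|^2.$$
The losses $h^v$ are admissible, and $h^v(rv)\le-\Delta/8$. The expectation in Lemma 5 is at most $5\varepsilon T/2=C/2$, so regret $\Delta T/16-3C$ can be forced. Finally,
$$\max\{C,\ \Delta T/16-3C\}\ge\frac{\Delta T}{64}=\Omega\Big(\frac{\min\{T,\mathsf P(C)\}}{\log(2dk)}\Big).$$

For the smooth claim, take $r=1$, $\Delta=\theta$, $h^v=\kappa\phi_v$ and $h^0=\kappa\phi$, where $\kappa=C/(10\theta^3T)$. Since $\theta\ge d^{-1/2}$, the assumption on $T$ gives $\kappa\le1$ and $4\kappa\sqrt d/\theta\le\beta$. Lemmas 5 and 6 force regret $3C/(80\theta^2)-3C$. Combining this with the lower bound $C$ gives $\Omega(C/\theta^2)$, as required. ∎

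### 5.4 Proof of Theorem 3

**Part (a).** If $k<16$, apply Theorem 1 with budget $\bar C$. Otherwise let $J=\lfloor\log_2k\rfloor-3$ and $U=\mathsf S_k+d\bar C/k$. For $0\le j\le J$, set
$$k_j=2^{J+1-j},\qquad C_j=16\cdot2^jU/d,\qquad B_j=\tfrac32\ell^4dC_j,\qquad w_j=k_j/k.$$
Then $2^{-j}/8\le w_j\le2^{-j}/4$, the sum $w=\sum_jw_j$ is at most $1/2$, and $C_J\ge\bar C$. Also $\mathsf S_{k_j}\le8\cdot2^j\mathsf S_k$. Proposition 1 therefore applies to PS-ONS with parameters $(k_j,C_j,B_j)$.

*The algorithm.* Proceed in phases, each starting fresh copies of these $J+1$ learners with horizon $T$. Copy $j$ chooses $k_j$ of the points in each round. Let $\bar y_t^j$ be their centroid.

Let $\hat L^j$ be the sum, over the elapsed rounds of the phase, of the average of $f_t$ on the points of copy $j$. Define $L^j$ in the same way using $h_t$. Place all remaining points at
$$\bar y_t=\sum_jp_t^j\bar y_t^j,\qquad p_t^j\propto e^{-\eta\hat L^j},\qquad\eta=\max\{\alpha,T^{-1/2}\}.$$
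End the phase as soon as
$$\hat\Gamma:=\sum_jw_j\big(\hat L^j-\min_i\hat L^i\big)>(2J+4)B_0.$$

*The regret of a phase.* With probability at least $1-kTN^{-2}$, the conclusion of Proposition 1 holds for all copies in all phases. The complementary event contributes at most one to $\mathbb E[\operatorname{Reg}_T^h]$. Work on the good event. Fix a phase, and let $c$ be the budget spent in it.

If $\eta=\alpha$, then $e^{-\eta h_t}$ is concave, because $h_t$ is 1-Lipschitz and $\alpha$-strongly convex [12]. Hence
$$h_t(\bar y_t)\le-\eta^{-1}\log\sum_jp_t^je^{-\eta h_t(\bar y_t^j)}.$$
Otherwise, convexity and Hoeffding's lemma give the same inequality with an additional $\eta/2$. Moreover, $h_t(\bar y^j_t)$ exceeds the observed average loss of copy $j$ by at most $c_t$. Telescoping and using $1/\eta\le\mathsf S_k$, we obtain
$$\sum_th_t(\bar y_t)\le\min_jL^j+2c+(1+\log(J+1))\mathsf S_k\le\min_jL^j+2c+B_0.$$

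Let $r_j$ be the regret of copy $j$ on the losses $h_t$ of the phase, and let $r_*=\min_jr_j$. Define $\Gamma$ like $\hat\Gamma$, with $L^j$ in place of $\hat L^j$. Then $\sum_jw_jr_j=wr_*+\Gamma$. The regret $r$ of the whole algorithm on these losses therefore satisfies
$$r\le r_*+\Gamma+2c+B_0.\tag{10}$$
Throughout the phase $|\hat\Gamma-\Gamma|\le c$, and $\Gamma$ changes by at most one per round. Consequently,
$$\Gamma\le(2J+4)B_0+c+1.\tag{11}$$

*Case $c>C_0$.* Choose $j$ with $c\le C_j\le2c$. Then $r_*\le2B_j\le6\ell^4dc$, and $B_0\le\frac32\ell^4dc$. By (10) and (11), $r=O(J\ell^4dc)$.

*Case $c\le C_0$.* Now $r_j\le2B_j$ for every $j$, and $c\le B_0$. By (10) and (11), $r=O(JB_0)$. If the phase was ended by the test, we also have
$$\Gamma\ge(2J+3)B_0,\qquad wr_*+\Gamma\le\sum_j2w_jB_j\le JB_0.$$
Since $w\le1/2$ and $JB_0-\Gamma<0$, it follows that $r_*\le2(JB_0-\Gamma)$. Then (10) gives $r\le(2J+3)B_0-\Gamma\le0$.

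Thus every phase before the last either has nonpositive regret or is paid for by the budget spent in it. Summing over phases gives $\operatorname{Reg}^h_T=O(J\ell^4(dC+U))$. Part (a) follows from (1).

**Part (b).** Let $\kappa=d^{-1/2}$ and define
$$\phi_v(x)=\max\{p^\top x:\|p\|\le1,\ p^\top v\le-\kappa\}.$$
This function is convex and 1-Lipschitz, and $\phi_v(x)\le\|x\|$. For a unit vector $x$, put $a=v^\top x$. The feasible choice $p=-\kappa v+\sqrt{1-\kappa^2}\,(x-av)$ gives
$$\phi_v(x)\ge-\kappa a+(1-\kappa^2)(1-a^2)\ge1-\tfrac32(\kappa^2+a^2).$$
Since $\mathbb E_va^2=1/d$, homogeneity yields $\mathbb E_v[\|x\|-\phi_v(x)]\le3\|x\|/d$ for all $x$.

Set $h^0=\frac12\|\cdot\|+\frac\alpha2\|\cdot\|^2$ and $h^v=\frac12\phi_v+\frac\alpha2\|\cdot\|^2$. Both are admissible, and $h^v(\kappa v)\le-1/(4d)$. Let $R_0$ be the player's expected regret on the unperturbed loss $h^0$. In that run,
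$$\mathbb E\sum_t\max_i|h^v(y_{t,i})-h^0(y_{t,i})|\le\frac3{2d}\,\mathbb E\sum_{t,i}\|y_{t,i}\|\le\frac{3kR_0}d.$$
If $R_0\le d\bar C/(6k)$, Lemma 5 with budget $\bar C$ forces regret $T/(8d)-3\bar C$. ∎

## 6 Conclusion

Additional queries affect the three parts of the regret differently. The statistical term decreases as it does without perturbations. The cost of the perturbations actually made is unchanged up to logarithms. The cost of guarding against perturbations that are never made decreases as $1/k$.

We have not optimized the logarithmic factors, and the results concern the ball with $k\ge2$. Other action sets, and the effect of smoothness when the budget is large or unknown, are left open.

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

The function $h-\frac\alpha2\|\cdot\|^2$ is convex and 2-Lipschitz on $\mathcal K$. It is therefore a supremum of affine functions with slopes of norm at most two. It suffices to show that $p(x)=u^\top\Pi x+\psi(\|x\|)$ is convex whenever $\|u\|\le1$.

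Inside the ball, $p$ is linear. Outside, write $x=r\omega$ with $\|\omega\|=1$, and take a direction $a\omega+w$ with $w\perp\omega$. The second derivative of $\Pi$ in this direction is $-(2aw+\|w\|^2\omega)/r^2$. Since $\psi'\ge2$ and $\psi''=2/r^3$, the second derivative of $p$ is at least
$$\frac{2a^2}{r^3}+\frac{2\|w\|^2}r-\frac{2|a|\|w\|+\|w\|^2}{r^2}\ge0.$$
On crossing the sphere outward, the gradient jumps by $(2-u^\top\omega)\omega$, a positive multiple of the outward normal. Thus the derivative of $p$ along every line is nondecreasing.

The other claims hold because $\Pi$ is 1-Lipschitz, $\|\Pi x\|\le\|x\|$, and $\psi$ is nonnegative and 3-Lipschitz. ∎

### A.2 Proof of Lemma 2

By mollification, we may assume that $u$ is smooth with bounded derivatives. Gaussian integration by parts gives $b=\mathbb E\nabla u$ and $H=\mathbb E[\nabla u\,\xi^\top]=\mathbb E\nabla^2u\succeq0$.

Put $Q=\operatorname{tr}\nabla^2u(\xi)\ge0$ and
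$$D=u(z)-u(\xi)-\nabla u(\xi)^\top(z-\xi)\in[0,\,2\gamma\|z-\xi\|].$$
Integration by parts also gives
$$\mathbb ED=u(z)-\mathbb Eu-b^\top z+\operatorname{tr}H,\qquad\mathbb E[D\,v^\top\xi]=-v^\top Hz+\mathbb E[Q\,v^\top\xi].$$
Writing $\chi_\pm=(\pm v^\top\xi-1)_+$, we obtain
$$\begin{aligned}u(z)-\mathbb Eu-b^\top z-v^\top Hz+2\operatorname{tr}H&=\mathbb E[D(1+v^\top\xi)]+\mathbb E[Q(1-v^\top\xi)]\\&\ge-\mathbb E[D\chi_-]-\mathbb E[Q\chi_+].\end{aligned}$$
The Gaussian tail bound gives $\mathbb E\chi_\pm^2\le e^{-\ell/2}$ and $\Pr(\chi_+>0)\le e^{-\ell/2}$. Hence $\mathbb E[D\chi_-]\le2\gamma(\|z\|+\sqrt d)e^{-\ell/4}$, and
$$\mathbb E[Q\chi_+]=\mathbb E[\nabla u^\top(\xi\chi_+-\nabla\chi_+)]\le\gamma(\sqrt d+1)e^{-\ell/4}.$$
Adding the two bounds proves the lemma. ∎

### A.3 Proof of Lemma 3

We first record some consequences of (2). Since $\mathsf S_k\ge1$ and $\mathsf P(C)\ge\min\{C,T\}$, we have $B\ge\ell^4$ and $C\le B/\ell^4$. Therefore $R\ge1$, $\rho\le1$ and $1/(d^2T)\le\tau\le B$.

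Let $\Lambda=\sum_{t\le T}1/\lambda_t$. From $\lambda_t\ge\max\{B,\alpha t/2\}$ we get $\Lambda\le\min\{T/B,O(\ell/\alpha)\}$. Considering each of the two values of $\mathsf S_k$, and using $B<T$, gives
$$n\le B/\ell^4,\qquad n\Lambda=O(B/\ell^3),\qquad R\gamma_t=240\sqrt{B/\lambda_t}\le240.\tag{A.1}$$

Let $s\le t$. The formula $H_s=\mathbb E[\nabla u_s(\xi)\xi^\top]$ yields
$$\|H_s\|\le\gamma_s,\qquad\operatorname{tr}H_s\le\gamma_s\sqrt d,\qquad\|\Sigma_s^{-1/2}H_s\|\le8.$$
Since $\rho/\sqrt\tau=1/(20\sqrt{B\ell})$, the last bound gives $\|\bar M_s\|\le1+\|\bar A_s\|^{1/2}$. Thus $\|\bar A_s\|^{1/2}$ grows by at most one per round, and $\|\bar A_{t+1}\|\le4T^2$. This proves the bound on $\Sigma_t^{-1}=A_t/\tau$.

Next,
$$A_s^{-1/2}\bar M_sA_s^{-1/2}=\frac{\alpha\Sigma_s+\rho H_s}{2\tau}.$$
This matrix has norm at most $2/B\le1/2$, so $\bar M_s\preceq\bar A_s$. Using (3) and $x\le2\log(1+x)$ on $[0,1]$,
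$$\sum_{s\le t}\operatorname{tr}(A_s^{-1}\bar M_s)\le4\log\frac{\det\bar A_{t+1}}{\det\bar A_1}=O(d\ell).$$
The sum in the lemma is therefore $O(d\ell\tau/\rho)=O(\ell^{5/2}dC)$. This suffices if $\mathsf P(C)=dC$.

For either other value of $\mathsf P(C)$, (2) implies $\sqrt dC\le B/\ell^6$. Then $\gamma_s\sqrt d\le1$, so $\alpha\operatorname{tr}\Sigma_s\le d\gamma_s^2\le\gamma_s\sqrt d$. By (2), the sum is at most
$$2\sqrt d\sum_s\gamma_s=O\Big(\ell\sqrt d\,C\min\Big\{\frac TB,\sqrt{\frac T{\alpha B}}\Big\}\Big)=O(B/\ell).\qquad∎$$

### A.4 Proof of Lemma 4

In each martingale below, the summands are set to zero outside regular rounds. This is permitted because regularity is predictable.

*Part 2.* Let $\Xi_s$ have columns $\xi_{s,1},\dots,\xi_{s,m}$. By (G2), except with probability $Te^{-\ell/2}$, we have $\|\Xi_s\|^2/m=O(n\ell)$ for all $s$. Clipping and $\|x_s\|\le3$ then give
$$\|g_s\|^2_{A_s^{-1}}\le\frac{36}{\lambda_s}+\frac2\tau\cdot\frac{\|\Xi_s\|^2}m\gamma_s^2\ell=O\Big(\frac{n\ell^2}{\lambda_s}\Big).$$
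Sum over $s$ and use (A.1).

*Part 3.* By (G1), summand $s$ is conditionally $\gamma_s$-sub-Gaussian. Except with probability $Te^{-\ell/2}$, all partial sums are at most $(\ell\sum_s\gamma_s^2)^{1/2}=O(\sqrt{\ell\tau\Lambda})=O(B/\ell)$.

*Part 1.* First fix $x$, and also set the summands to zero when $\|z_s(x)\|>2R$. In the remaining rounds,
$$a_{s,i}=\xi_{s,i}^\top z_s(x)/(2R)$$
is conditionally Gaussian with variance at most one. Use $\varphi(a)=2Ra+2\rho R^2a^2$ for $F$, and $\varphi(a)=2\rho R^2a^2$ for $W$. In both cases,
$$|\varphi(a)|\le2R(|a|+a^2/\sqrt\ell).$$
Let $\delta^0_{s,i}=u_s(\xi_{s,i})-u_s(\xi_{s,m+i})$, and let $\delta^1_{s,i}$ be its clipped version. Since $\mathbb E_s[\delta^0_{s,i}\xi_{s,i}]=b_s$ and $\mathbb E_s[\delta^0_{s,i}\xi_{s,i}\xi_{s,i}^\top]=H_s$, the error to be bounded is
$$\frac1m\sum_{s\le t}\sum_{i\le m}\Big(\delta_{s,i}\varphi(a_{s,i})-\mathbb E_s[\delta^0_{s,i}\varphi(a_{s,i})]\Big).\tag{A.2}$$

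Define
$$Z_{s,i}=\delta^1_{s,i}\varphi(a_{s,i}),\qquad Z'_{s,i}=2\gamma_s\sqrt\ell\,|\varphi(a_{s,i})|\,\mathbf 1\{a_{s,i}^2>\ell\}.$$
Clipping is 1-Lipschitz, so $|\delta_{s,i}-\delta^1_{s,i}|\le\min\{2c_s,2\gamma_s\sqrt\ell\}$. Hence, on every path,
$$|\delta_{s,i}\varphi(a_{s,i})-Z_{s,i}|\le8c_sR\sqrt\ell+Z'_{s,i}.\tag{A.3}$$
The first term contributes at most $8CR\sqrt\ell=160B/\sqrt\ell$ to (A.2).

Neither $Z_{s,i}$ nor $Z'_{s,i}$ depends on $\sigma_s$, and both are bounded in absolute value by $O(R\gamma_s\sqrt\ell)(1+a_{s,i}^2)$. Reveal the pairs one at a time, and apply (G3) with $U=d\ell$. Except with probability $O(Te^{-d\ell})$, their centered partial sums, divided by $m$, are
$$O\big(\ell\sqrt{nB\Lambda}+n\ell^{3/2}\big)=O(B/\sqrt\ell),$$
where we used $d/m\le3n$ and (A.1).

By (G1), $\delta^0_{s,i}$ is $\sqrt2\gamma_s$-sub-Gaussian, so it is clipped with conditional probability at most $2e^{-\ell/4}$. Cauchy–Schwarz and $R\gamma_s\le240$ give
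$$\mathbb E_sZ'_{s,i}+\mathbb E_s|(\delta^0_{s,i}-\delta^1_{s,i})\varphi(a_{s,i})|=O(\sqrt\ell\,e^{-\ell/8})\le1/T.$$
Together with (A.3), this bounds (A.2) by $O(B/\sqrt\ell)$ for the fixed $x$.

It remains to make the bound uniform. We have $\mathcal X_t\subseteq\mathcal X_1=\{x:\|x\|\le20\}$. On the event used in Part 2, Lemma 3 shows that the maps $z_s$ and both error functions are $N^{O(1)}$-Lipschitz on this ball. The exponent does not depend on $c_0$, since $\ell\le B<T$.

Take a fixed net of this ball with sufficiently small mesh $N^{-O(1)}$ and size $N^{O(d)}$. Every $x\in\mathcal X_t$ has a net point at which $\|z_s\|\le2R$ for all $s\le t$, and at which the errors differ from those at $x$ by at most one. The total failure probability is $N^{O(d)}e^{-d\ell}+O(Te^{-\ell/2})$, which is at most $N^{-3}$ for large $c_0$. ∎

### A.5 Proof of Lemma 5

The adversary uses $h_t=h^v$. It sets $\sigma_t=h^0-h^v$ at the played points and zero elsewhere, and stops perturbing when this would exceed the budget.

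Until then, the interaction coincides with the run on $h^0$. By Markov's inequality, the budget suffices for all rounds with probability at least $1/2$. On this event, $h^0\ge0$ implies $\operatorname{Reg}^h_T\ge\Delta T-C$. On every path, $\operatorname{Reg}^h_T\ge0$. Apply (1), and choose a $v$ for which the expected regret is at least its average. ∎

### A.6 Proof of Lemma 6

Start with $\phi^0(x)=(\|x\|-2\Delta)_+$ and
$$\chi_v(x)=\max_{\|p\|\le1}\big\{p^\top x-\max(2\Delta,\ \Delta+rp^\top v)\big\},\qquad\phi^0_v(x)=\max\Big\{-\frac\Delta rv^\top x,\ \chi_v(x)\Big\}.$$
The function $\phi_v^0$ is convex and 1-Lipschitz, and $\phi^0_v(rv)=-\Delta$. Both $\phi^0(x)$ and $\phi_v^0(x)$ lie in $[\|x\|-2r,\|x\|]$, so they differ by at most $2r$.

Suppose $|v^\top x|\le\theta\|x\|$. Choosing $p=x/\|x\|$, or $p=0$ at the origin, shows that $\chi_v(x)=\|x\|-2\Delta$. The linear branch has absolute value at most $\theta\Delta\|x\|/r\le\|x\|/2$. The two functions therefore agree if $\|x\|\ge4\Delta$, and otherwise differ by at most $4\theta\Delta^2/r$.

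By (G4), for any $k$ points of $\mathbb R^d$,
$$\mathbb E_v\max_i|\phi_v^0(y_i)-\phi^0(y_i)|\le\frac{4\theta\Delta^2}r+\frac{4kr}{(2dk)^2}\le\frac{5\theta\Delta^2}r.$$
The last step uses $r/d^2\le\theta^3r\le\theta\Delta^2/r$.

Obtain $\phi$ and $\phi_v$ by convolving with a centered Gaussian of covariance $\Delta^2I/(16d)$. Jensen's inequality preserves the last estimate. The convolution changes values by at most $\Delta/4$ and makes $\phi_v$ a $(4\sqrt d/\Delta)$-smooth function. ∎

### A.7 Proof of Lemma 7

Let $k'=\min\{k,d\}$ and $n'=d/k'\ge n/2$. For a large absolute constant $c_1$, set
$$\varsigma=\frac1{c_1\sqrt{d\log N}},\qquad a=\frac\varsigma4\min\{1,\sqrt{n'/T}\},\qquad b=a\sqrt d.$$
Draw $\mu\sim\mathcal N(0,a^2I)$. Given $\mu$, draw independent $\mu_t\sim\mathcal N(\mu,\varsigma^2I)$, and let $h_t(x)=\mu_t^\top x+\frac\alpha2\|x\|^2$.

Round $t$ reveals $P_t\mu_t$, where $P_t$ projects onto the span of the played points and has rank at most $k'$. The posterior of $\mu$ before round $t$ is Gaussian, with some mean $\hat\mu_t$ and with precision $Q_t=a^{-2}I+\varsigma^{-2}\sum_{s<t}P_s$. Hence
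$$\mathbb E\|\hat\mu_t\|^2=da^2-\mathbb E\operatorname{tr}Q_t^{-1}\le a^4\varsigma^{-2}k'T\le b^2/16.$$

Put $r=\min\{1,b/(2\alpha)\}$. The player's expected loss in each round is at least
$$-\min\{b/4,\ b^2/(32\alpha)\}\ge-rb/4.$$
Since $\mathbb E\|\mu\|\ge\sqrt{2/\pi}\,b\ge3b/4$, the comparator $-r\mu/\|\mu\|$ has expected loss at most $-rb/2$. The expected regret is therefore at least
$$\frac{Trb}4=\Omega\Big(\frac{\min\{T,\mathsf S_k\}}{c_1^2\log N}\Big).$$

The losses are admissible if all $\|\mu_t\|\le1/2$. By (G1), this fails with probability at most $N^{-c_1}$ when $c_1$ is large. On that event, replace every $\mu_t$ by zero. By Cauchy–Schwarz, the expected regret changes by $O(TN^{-c_1/2})$, which is less than half the lower bound for large $c_1$. ∎
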